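# A Phase Transition in the Expected Number of Infeasible Limit Points of a Penalty Method for Gaussian Linear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalty method for mathematical programs with complementarity constraints may converge to an infeasible point. We count the infeasible points that can be limits of iterates satisfying the weak second order necessary condition, when $m$ complementary pairs and $p$ further nonnegative variables are coupled by $q$ linear equations with Gaussian coefficients. For $q/m$ up to an explicit bound, we find the exact exponential rate of their expected number. The rate changes sign at a critical density, which is $q/m=1/2$ when the coefficients are independent and $p=0$. Below the critical density, with probability exponentially close to one, all such iterates in a bounded set are feasible and B-stationary for every $C^2$ objective, once the penalty parameter is large enough. No separable penalty function with power-type bounds has a smaller rate. We also give a worst-case characterization in terms of neighborly polytopes, for linear lower level problems with free design variables whose matrix is in general position.

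**Key Words.** Complementarity constraints, penalty methods, feasibility, second order conditions, Kac–Rice formula, neighborly polytopes.

## 1 Introduction

Consider the following mathematical program with complementarity constraints (MPCC):

$$\min\ f(z)\qquad\text{s.t.}\qquad Wz=b,\quad z=(x,y,w)\ge0,\quad x^Ty=0.\tag{1}$$

Here $x,y\in\mathbb R^m$, $w\in\mathbb R^p$, $n=2m+p$, $W\in\mathbb R^{q\times n}$ with $2\le q\le n$, and $f$ is $C^2$. Let $\mathcal F^0=\{z\ge0:Wz=b\}$. The words feasible and infeasible always refer to (1). The standard penalty method solves

$$\min_{z\in\mathcal F^0}\ f(z)+\rho\,x^Ty\tag{2}$$

for parameters $\rho\uparrow\infty$.

Hu and Ralph (Ref. 1) studied (2), and more general penalty terms $\rho\,\psi(x,y)$, for iterates satisfying a weak second order necessary condition (WSONC). They showed that feasible limit points have the stationarity properties known for smoothing and regularization (Refs. 2–3). They also identified the drawback peculiar to penalty methods: a limit point need not be feasible. Two questions follow. How often does this happen, and can a better choice of $\psi$ prevent it?

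We study these questions for a Gaussian matrix $W$ in which the two columns of each complementary pair have correlation $\tau\in(-1,1)$. For simplicity let $p=0$ and $q/m\to\alpha$, and put $\omega=1/4+(\arcsin\tau)/2\pi$. Theorem 2.1 shows that, for $\alpha\le1/(1+\omega)$, the expected number of possible infeasible limit points is

$$\exp\big(m\,\sigma(\alpha)+o(m)\big),\qquad \sigma(\alpha)=-\alpha\log\alpha-(1-\alpha)\log\frac{1-\alpha}{\omega}.$$

The rate changes sign at a density $\alpha_*$. Below $\alpha_*$, with overwhelming probability, no objective $f$ produces an infeasible limit point. No constraint qualification, monotonicity or feasible starting point is assumed. The same rate is a lower bound for every separable $\psi$ with power-type bounds, so $x^Ty$ is optimal in that class.

We have $\alpha_*=1/2$ for $\tau=0$, $\alpha_*\approx0.63$ for $\tau=-1/2$, and $\alpha_*\to1$ as $\tau\to-1$. By comparison, a given branch of the feasible set is empty with overwhelming probability as soon as $\alpha>1/2$ (Ref. 4). So there is a range of densities in which only an exponentially small fraction of the branches is nonempty, and yet every limit point is feasible.

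The transition at $\alpha_*$ concerns an expectation. We do not prove that infeasible limit points exist with high probability above $\alpha_*$. Indeed, for $\tau=0$ and $p=0$, we show that they remain absent slightly beyond it. The exact threshold in probability is left open, and we give no bound on running time.

Sections 1.1 and 1.2 recall the stationarity concepts and earlier results. Section 2 contains the main result, Theorem 2.1, and its consequence for the penalty method. Section 3.1 examines the roles of the WSONC and of the expectation. Section 3.2 treats arbitrary lower level matrices, for which the penalty method needs about $2m/3$ free design variables (Theorem 3.1).

### 1.1 Stationarity Conditions

We write $W_j$ for a column of $W$ and $W_F$ for the columns indexed by $F$. Norms are Euclidean unless marked otherwise. For $j\le2m$, the *partner* $j'$ is the other index of the same complementary pair. Let $Q$ be the Hessian of $x^Ty$. Thus $(Qz)_j=z_{j'}$ for $j\le 2m$, and $(Qz)_j=0$ otherwise.

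For $z\in\mathcal F^0$, the critical subspace is

$$\mathcal C(z)=\{d:Wd=0,\ d_j=0\text{ whenever }z_j=0\}.$$

A *WSONC point* of (2) is a KKT point at which $\nabla^2f(z)+\rho Q$ is positive semidefinite on $\mathcal C(z)$. Every local minimizer of (2) is such a point.

As in Ref. 1, a feasible $z$ is called *B-stationary* if it is a KKT point of the program obtained from (1) by dropping $x^Ty=0$ and fixing at zero the partners of the positive variables. This is strong stationarity in the terminology of Ref. 5. A feasible KKT point of (2) is B-stationary, because $Qz$ vanishes outside the fixed variables.

We call $z\in\mathcal F^0$ a *trap* if it is an infeasible WSONC point of $\min\{x^Ty:z\in\mathcal F^0\}$. This means that $x^Ty>0$ and, for some $\mu\in\mathbb R^q$,

$$\xi:=Qz+W^T\mu\ge0,\qquad \xi^Tz=0,\tag{3a}$$

$$d^TQd\ge0\quad\text{for all }d\in\mathcal C(z).\tag{3b}$$

### 1.2 Earlier Results on Feasibility

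In Ref. 1, Section 3.1, feasibility is deduced from first order conditions and a constraint qualification at the limit point. For (1), the infeasible-point MPCC-LICQ of that paper requires the columns of the positive variables outside the violated pairs to span $\mathbb R^q$. It therefore fails at every infeasible vertex of $\mathcal F^0$.

Other guarantees rest on generalized monotonicity. Examples are row sufficiency for linear complementarity problems (Ref. 6) and the mixed P property for the elastic mode (Ref. 7). Anitescu, Tseng and Wright (Ref. 8) prove finite termination for second order points near a feasible limit that satisfies the MPCC-LICQ. Recent methods for B-stationary points still allow termination at a stationary point of the infeasibility (Ref. 9). The MPCC-LICQ is generic on the feasible set (Ref. 10), but this does not exclude traps, which can persist under perturbation of the data.

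We know of no earlier probabilistic analysis of traps. The Kac–Rice formula has been used to count critical points of random functions (Refs. 11–12) and equilibria of random Lotka–Volterra systems (Ref. 13). Changing the signs of columns is a classical device (Refs. 4, 14). Our use of a second order condition with a dimension count is in the spirit of Ref. 15.

## 2 Infeasible Limit Points of the Penalty Method

**Example 2.1** Take the equations $x_1+y_1=3$ and $x_1+x_2+y_2=2$. On $\mathcal F^0$ we have $x^Ty=x_1(3-x_1)+x_2y_2$ and $0\le x_1\le2$.

The point $(x_1,y_1,x_2,y_2)=(0,3,2,0)$ is feasible. The point $(3/2,3/2,1/2,0)$ satisfies (3a) but not (3b). The point $(2,1,0,0)$ is a strict local minimizer of $x^Ty$, hence a trap.

**Lemma 2.1** Let $z^k$ be a WSONC point of (2) for $\rho=\rho^k\uparrow\infty$. Then every infeasible limit point $\bar z$ of $\{z^k\}$ is a trap.

**Proof.** We may assume $z^k\to\bar z$. The vector $-Qz^k-\nabla f(z^k)/\rho^k$ is normal to $\mathcal F^0$ at $z^k$. Hence $-Q\bar z$ is normal to this polyhedron at $\bar z$, which is (3a). For large $k$ we have $\mathcal C(\bar z)\subset\mathcal C(z^k)$. Dividing the WSONC by $\rho^k$ and passing to the limit gives (3b). □

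For an index set $F$, usually the support of a point, we use the following notation:

- $r$, $s$ and $t$ are the numbers of pairs having two, one and no indices in $F$;
- $l$ is the number of indices of $w$ in $F$;
- $k=|F|=2r+s+l$ and $h=k-q$.

The $r$ pairs contained in $F$ are called *violated*.

**Lemma 2.2** Suppose that every $q$ columns of $W$ are linearly independent. Then the support of a trap satisfies $r+s+l<q$, that is, $h<r$.

**Proof.** For $j$ in a violated pair, (3a) gives $W_j^T\mu=-z_{j'}<0$, so $\mu\ne0$. The other $s+l$ columns of the support are orthogonal to $\mu$. So there are fewer than $q$ of them, and they are linearly independent.

By (3a), $z^TQd=0$ for $d\in\mathcal C(z)$, while $z^TQz>0$. Hence $Q$ is positive semidefinite on $\mathcal C(z)\oplus\mathbb Rz$, a space of dimension at least $h+1$.

Projection onto the $2r$ violated coordinates is injective on this space. Indeed, if $d+az$ vanishes on these coordinates, then $z^TQ(d+az)=0$, so $a=0$. Then $d=0$ by the independence just noted.

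On vectors supported in $F$, the quadratic form of $Q$ depends only on the violated coordinates. There it has $r$ positive and $r$ negative eigenvalues. Therefore $h+1\le r$. □

To compare penalty functions, we use two conditions on a continuous function $\psi(x,y)$. The first comes from Ref. 1.

**Condition A.** On $\mathbb R^{2m}_+$, the function $\psi$ is nonnegative and vanishes exactly where $x^Ty=0$.

**Condition P.** $\psi=\sum_i\phi(x_i,y_i)$, where $\phi$ does not depend on $m$ and, for some $\kappa\ge1$,

$$\kappa^{-1}\min\{a,a'\}^{\kappa}\le\phi(a,a')\le\kappa\min\{a,a'\}(1+a+a')^\kappa\quad\text{if }0\le\min\{a,a'\}\le1.$$

Both examples of Ref. 1 satisfy these conditions: the product with $\kappa=2$, and the cube of the Fischer–Burmeister function with $\kappa=5$.

The next lemma shows that the obstruction in Example 2.1 affects every $\psi$. Let $S$ be a set of $q-1$ indices that contains no pair and whose columns are linearly independent. Let $S'$ be the set of their partners, and let $U$ consist of all remaining indices. Take a unit vector $\mu$ orthogonal to the columns of $W_S$, and write

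$$b=W_Sz^0_S-\varepsilon\mu,\qquad z^0_j=0\ \text{ for }j\notin S.$$

The pseudoinverse of $W_S$ is denoted by $W_S^+$.

**Lemma 2.3** Let $\psi$ satisfy Condition A and let $K\ge n$. There is $\varepsilon_0\in(0,1]$, depending only on $\psi$ and $K$, with the following property. Suppose that

(a) $\|W\|\le K$, $\|W_S^+\|\le K$, and $1/K\le z_j^0\le K$ for $j\in S$;

(b) $W_j^T\mu\ge1/K$ for all $j\in U$, and $W_j^T\mu\le-1/K$ for some $j\in S'$;

(c) $0<\varepsilon\le\varepsilon_0$.

Then $\psi$ has an infeasible local minimizer $z$ on $\mathcal F^0$ with $S=\{j:z_j>1/(2K)\}$. Under Condition P, one can take $\varepsilon_0=K^{-C}$ with $C$ depending only on $\kappa$.

**Proof.** Let $\mathcal B=\{z\in\mathcal F^0:\|z-z^0\|_\infty\le1/(3K)\}$. For $z\in\mathcal B$ put $a=\sum_{j\in S'}z_j$. From $\mu^TWz=-\varepsilon$ we get

$$\varepsilon+K^{-1}\sum_{j\in U}z_j\le Ka.$$

So $a>0$. Since $z_j\ge2/(3K)$ on $S$, the point $z$ is infeasible.

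Moreover $z_S-z_S^0=-W_S^+(W_{S'}z_{S'}+W_Uz_U)$, and hence $\|z-z^0\|_\infty\le2K^4a$. If $\|z-z^0\|_\infty=1/(3K)$, some pair therefore has both entries at least $1/(6K^6)$. By compactness, $\psi$ has a positive lower bound on all points of $[0,2K]^n$ with this property. Under Condition P, the bound $\kappa^{-1}(6K^6)^{-\kappa}$ holds at such points of $\mathcal B$.

Now take $j\in S'$ as in (b). Set $z^1_j=\varepsilon/|W_j^T\mu|$ and $z^1_S=z^0_S-z^1_jW_S^+W_j$, with all other entries zero. Then $Wz^1=b$ and $\|z^1-z^0\|_\infty\le K^3\varepsilon$. Since $\psi(z^0)=0$, uniform continuity gives an $\varepsilon_0$ for which $z^1\in\mathcal B$ and $\psi(z^1)$ is below the lower bound above. Under Condition P we have $\psi(z^1)\le\kappa K\varepsilon(3K)^\kappa$, so a power of $K$ suffices.

Thus a minimizer of $\psi$ on $\mathcal B$ satisfies $\|z-z^0\|_\infty<1/(3K)$, and it has the stated properties. □

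We now specify the random model. Fix $\tau\in(-1,1)$. The entries of $W$ and $b$ are jointly Gaussian, with mean zero and variance one. The entries $W_{ij}$ and $W_{ij'}$ have correlation $\tau$, and all other correlations are zero. Put

$$\eta=\sqrt{\frac{1+\tau}{1-\tau}},\qquad\omega=\frac14+\frac{\arcsin\tau}{2\pi}.$$

Here $\omega$ is the probability that two standard normal variables with correlation $\tau$ are both positive. On complementary points $x+y=|x-y|$, and $\eta$ is the size of the absolute value term in $Wz$ relative to the term in $x-y$.

Almost surely, every $q$ columns of $[W,b]$ are linearly independent. Then every point of $\mathcal F^0$ has $k\ge q$, and by Lemma 2.2 every trap has $0\le h<r$.

We use the Kac–Rice formula in the following form (Ref. 16, Theorems 6.2 and 6.4, with monotone approximation of the weight). Let $\Gamma$ be a Gaussian field with $C^1$ paths, from an open subset of a Euclidean space into that space. Suppose that each $\Gamma(u)$ has a density $\mathrm p_u$ and that, almost surely, no zero of $\Gamma$ is singular. Then, for every nonnegative lower semicontinuous function $\chi$ of $(u,\nabla\Gamma(u))$,

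$$\mathbb E\sum_{\Gamma(u)=0}\chi=\int\mathbb E\big[\chi\,|\det\nabla\Gamma(u)|\ \big|\ \Gamma(u)=0\big]\,\mathrm p_u(0)\,du.\tag{4}$$

The following estimate is the main step. Its binomial denominator cancels the number of ways of choosing the violated pairs.

**Lemma 2.4** There are constants $C$ and $\gamma\in(0,1)$, depending only on $\tau$, with the following property. If $0\le h<r$, the probability $P_F$ that $F$ is the support of a trap satisfies

$$P_F\le C\,mq\,\gamma^r\,\omega^t\,2^{-s-p}\Big/\binom{r+s}{r}.\tag{5}$$

**Proof.** *Step 1: the columns outside $F$.* Let $Q_F$ be the principal submatrix of $Q$ on $F$. A trap with support $F$ solves

$$Q_Fz_F+W_F^T\mu=0,\qquad W_Fz_F=b.\tag{6}$$

Since $h<r$, the form $Q_F$ is positive definite on some subspace of dimension $h$. So the determinant of (6) is a nonzero polynomial in $W_F$. Almost surely, then, (6) has a unique solution, and (3b) is equivalent to positive definiteness of $Q_F$ on $\ker W_F$.

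Condition on $(W_F,b)$ and suppose $z_F>0$, so that $\mu\ne0$. If $j\in F$ and $j'\notin F$, then $W_j^T\mu=0$. Hence $W_{j'}^T\mu$ is centered Gaussian with variance $(1-\tau^2)\|\mu\|^2$. The conditional probability that $\xi\ge0$ is therefore

$$\omega^t\,2^{l-p}\prod_j\Phi\Big(\frac{z_j}{\|\mu\|\sqrt{1-\tau^2}}\Big).\tag{7}$$

The product is over these $s$ indices $j$, and $\Phi$ is the normal distribution function.

Consider one of the $s+l$ columns of $W_F$ outside the violated pairs. Changing its sign preserves the law of $(W_F,b)$, and in the solution of (6) it changes only the sign of the corresponding $z_j$. Hence

$$\mathbb P(z_F>0)\le2^{-s-l}.\tag{8}$$

So $P_F\le\omega^t2^{-s-p}$, which proves (5) for $r=1$. From now on let $r\ge2$.

*Step 2: the density and the determinant.* In each violated pair, use the coordinates $\sqrt{(1\pm\tau)/2}\,(x_i\pm y_i)$, and leave the other coordinates of $z_F$ unchanged. Call the resulting vector $\tilde z$. Then $W_F$ becomes a matrix $X$ with independent standard normal entries. The form $Q_F$ becomes a diagonal matrix $D$, with entries $1/(1+\tau)$ and $-1/(1-\tau)$ in each violated pair and zero elsewhere.

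The condition $z_F>0$ defines an open cone $\mathcal K$. It is a product of half-lines and of wedges $\{|v_-|<v_+/\eta\}$. We apply (4) to

$$\Gamma(\tilde z,\mu)=(D\tilde z+X^T\mu,\ X\tilde z-b),\qquad \tilde z\in\mathcal K,\quad\mu\ne0.$$

The weight is (7), multiplied by the indicator of the open condition that $X$ has rank $q$ and $D$ is positive definite on $\ker X$.

Write $R=\|\mu\|$, $\tilde z=Rv$ and $g=v^TDv>0$. Rotate $\mathbb R^q$ so that $\mu$ points along the first axis. The density of $\Gamma$ at zero is then seen to be

$$(2\pi)^{-(k+q)/2}R^{-k}\,e^{-\|Dv\|^2/2}\,e^{-R^2g^2/2}\,(1+R^2\|v\|^2)^{-(q-1)/2}.\tag{9}$$

Given $\Gamma=0$, the first row of $X$ is $-(Dv)^T$. The other rows are independent centered Gaussian vectors with covariance $I-\tilde z\tilde z^T/(1+\|\tilde z\|^2)\preceq I$.

Let the columns of $Y$ be an orthonormal basis of $\ker X$. Then

$$|\det\nabla\Gamma|=\det(XX^T)\,|\det(Y^TDY)|.$$

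Let $Y_+$ consist of the $r$ rows of $Y$ on which $D$ is positive. When the indicator is one, $0\prec Y^TDY\preceq(1+\tau)^{-1}Y_+^TY_+$. The Cauchy–Binet formula and Jacobi's identity for complementary minors give

$$|\det\nabla\Gamma|\le(1+\tau)^{-h}\sum_J\det(X_{J^c})^2,$$

where $J$ runs over the $h$-element subsets of those $r$ indices.

A square matrix of order $q-1$ whose rows are independent and centered, with a common covariance at most $I$, has mean squared determinant at most $(q-1)!$. Hence the conditional expectation of the indicator times $|\det\nabla\Gamma|$ is at most

$$\binom rh(1+\tau)^{-h}\,(q-1)!\,\|Dv\|^2.\tag{10}$$

*Step 3: integration over $\mu$.* Use polar coordinates for $\mu$, and $d\tilde z=R^kdv$. The radial integral is

$$\int_0^\infty(R^{-2}+\|v\|^2)^{-(q-1)/2}e^{-R^2g^2/2}\,dR
=\frac{\sqrt{\pi/2}}{c_q\,g}\int_0^\infty\lambda^{q-2}e^{-\lambda^2\|v\|^2/2-\lambda g}\,d\lambda,$$

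where $c_q=\int_0^\infty\lambda^{q-2}e^{-\lambda^2/2}d\lambda$. This follows from the two identities

$$a^{-(q-1)/2}=\frac1{c_q}\int_0^\infty\lambda^{q-2}e^{-\lambda^2a/2}d\lambda,\qquad\int_0^\infty e^{-\lambda^2/(2R^2)-g^2R^2/2}dR=\sqrt{\frac\pi2}\,\frac{e^{-\lambda g}}g.$$

By the duplication formula for the gamma function, the area of the unit sphere of $\mathbb R^q$ multiplied by $(q-1)!\,(2\pi)^{-q/2}\sqrt{\pi/2}/c_q$ equals $q-1$. Also,

$$\|Dv\|^2+2\lambda g+\lambda^2\|v\|^2=\|(D+\lambda I)v\|^2.$$

Thus (7), (9) and (10) yield

$$P_F\le q\binom rh(1+\tau)^{-h}\omega^t2^{l-p}\int_0^\infty\lambda^{q-2}L(\lambda)\,d\lambda,\tag{11}$$

where

$$L(\lambda)=(2\pi)^{-k/2}\int_{\mathcal K}\frac{\|Dv\|^2}{g}\,e^{-\|(D+\lambda I)v\|^2/2}\prod_j\Phi\Big(\frac{v_j}{\sqrt{1-\tau^2}}\Big)dv.$$

*Step 4: integration over $v$.* Put $T=\lambda\sqrt{1-\tau^2}$ and $\theta=\arctan T$, so that $\lambda(1+\tau)=\eta T$. Apart from the factor $\|Dv\|^2/g$, the integral $L$ is a product:

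- each index of $w$ in $F$ contributes $1/(2\lambda)$;
- each of the $s$ indices in (7) contributes $(1-\theta/\pi)/(2\lambda)$;
- each violated pair contributes

$$V=\frac{\arctan\big(a_-/(\eta a_+)\big)}{\pi a_+a_-},\qquad a_+=\lambda+\frac1{1+\tau},\quad a_-=\lambda-\frac1{1-\tau}.$$

The last two are Gaussian integrals over planar wedges, and $V$ is extended by continuity at $a_-=0$.

Since $a_-/(\eta a_+)=(T-\eta)/(1+\eta T)$, we obtain

$$\lambda^2V=\frac\theta\pi\cdot\frac{\eta T}{1+\eta T}\cdot\left[\frac{\arctan T-\arctan\eta}{T-\eta}\Big/\frac{\arctan T}{T}\right].\tag{12}$$

The bracket is less than one, by strict concavity of the arctangent on $[0,\infty)$. Its limits at $0$ and $\infty$ are $(\arctan\eta)/\eta$ and $1-(2/\pi)\arctan\eta$, which are also less than one. So its supremum $\gamma$ is less than one.

It remains to bound the mean of $\|Dv\|^2/g$ under the normalized product measure. This ratio involves only the violated pairs and is homogeneous of degree zero. After scaling by $a_+$, each pair has density proportional to $\exp(-(v_+^2+(a_-/a_+)^2v_-^2)/2)$ on its wedge, and $|a_-/a_+|\le\max\{1,\eta^2\}$.

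Let $g_i$ be the term of $g$ belonging to the $i$th violated pair. It is a constant multiple of $v_+^2-\eta^2v_-^2$. Hence $v_+^2$, $g_i^{-1/2}$ and $v_+^2g_i^{-1/2}$ have means bounded uniformly in $\lambda$. Since $r\ge2$, we have $g\ge2\sqrt{g_1g_2}$. So the mean of $\|Dv\|^2/g$ is at most $Cr$.

Insert these facts in (11), and use $q-s-l=2r-h$. This gives

$$P_F\le Cqr\,\gamma^r\omega^t2^{-s-p}\int_0^\infty\Big(\frac\theta\pi\Big)^r\Big(1-\frac\theta\pi\Big)^s\left[\binom rh\frac{(\eta T)^{r-h}}{(1+\eta T)^r}\right]\frac{d\lambda}{\lambda^2}.$$

The bracket is a binomial probability, so it is at most one. With $a=\theta/\pi$ we have $d\lambda/\lambda^2\le d\theta/\sin^2\theta\le da/a^2$. The integral is therefore at most

$$\int_0^1a^{r-2}(1-a)^s\,da=\frac{r+s}{r(r-1)}\Big/\binom{r+s}r.$$

This proves (5). □

To state the main result, put

$$\mathcal Z=\sum_{j+l<q}\binom mj\binom pl\,\omega^{m-j}\,2^{-p}.$$

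For $\beta\ge0$ and $0<\alpha<1+\beta$, put

$$\sigma(\alpha)=\min_{\zeta>0}\Big\{\log(\omega+\zeta)+\beta\log\frac{1+\zeta}2-\alpha\log\zeta\Big\}.\tag{13}$$

The minimizer solves $\alpha=\zeta/(\omega+\zeta)+\beta\zeta/(1+\zeta)$, and $\sigma'(\alpha)=-\log\zeta$. We have $\zeta\le1$ exactly when

$$\alpha\le\bar\alpha:=\frac1{1+\omega}+\frac\beta2.$$

On $(0,\bar\alpha]$, the function $\sigma$ increases from $\log\omega-\beta\log2<0$ to $\log(1+\omega)>0$. Let $\alpha_*$ be its unique zero there. For $\beta=0$, (13) is the formula given in the introduction.

**Theorem 2.1** Let $(W,b)$ follow the Gaussian model with fixed $\tau\in(-1,1)$, and let $\mathcal N$ be the number of traps.

(i) $\mathbb E\,\mathcal N\le C\,mq\,\mathcal Z$, where $C$ depends only on $\tau$.

Suppose further that $m\to\infty$, $p/m\to\beta\in[0,\infty)$ and $q/m\to\alpha\in(0,\bar\alpha]$. Then:

(ii) $m^{-1}\log\mathbb E\,\mathcal N\to\sigma(\alpha)$. In particular, the probability that a trap exists is exponentially small if $\alpha<\alpha_*$, and $\mathbb E\,\mathcal N$ is exponentially large if $\alpha>\alpha_*$.

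(iii) If $\psi$ satisfies Conditions A and P, the expected number of its infeasible local minimizers on $\mathcal F^0$ is at least $\exp(m\sigma(\alpha)-o(m))$.

**Proof.** (i) The number of index sets with given $r,s,l$ is

$$\binom m{r+s}\binom{r+s}r2^s\binom pl.$$

By Lemma 2.2, only $r+s+l<q$ occurs. Lemma 2.4 then bounds the number $\mathcal N_r$ of traps with $r$ violated pairs:

$$\mathbb E\,\mathcal N_r\le C\,mq\,\gamma^r\mathcal Z.\tag{14}$$

Summing over $r$ proves (i).

(iii) Let $\zeta$ be the minimizer in (13). Put $l=\lfloor p\zeta/(1+\zeta)\rfloor$ and $s=q-1-l$. Then $s/m\to\zeta/(\omega+\zeta)\in(0,1)$.

Fix a set $S$ consisting of $s$ indices from distinct pairs and $l$ indices of $w$. We estimate the probability of the hypotheses of Lemma 2.3, with $K=m^3$ and $m$ large. Choose $\mu$ as a measurable function of the range of $W_S$.

The entries of $W_S$ are independent. The norm of a row of $W_S^+$ is the reciprocal of the distance from one column to the span of the others. The square of this distance has the $\chi^2_2$ law. So, with probability tending to one, all row norms lie in $[1/m,m]$ and all entries of $z_S^0=W_S^+b$ have absolute value in $[1/K,K]$.

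This event is unchanged when signs of columns are changed. Hence it holds together with $z_S^0>0$ with probability at least $2^{-q}$.

Given $W_S$ and $z^0$, the following events are independent:

- hypothesis (c), which has probability at least $\varepsilon_0/5$ because $\varepsilon$ is standard normal;
- the first part of (b), which has probability at least $(\omega-1/K)^{m-s}(1/2-1/K)^{p-l}$;
- the second part of (b), which has probability at least $1/3$.

Finally, $\mathbb P(\|W\|>K)\le e^{-m^2}$, which is negligible. All hypotheses thus hold with probability at least $m^{-C}\omega^{m-s}2^{-s-p}$, for a constant $C$ independent of $m$.

By Lemma 2.3, different sets $S$ give different local minimizers. Their expected number is therefore at least

$$m^{-C}\binom ms\binom pl\omega^{m-s}2^{-p}.$$

By Stirling's formula and the choice of $s$ and $l$, this equals $\exp(m\sigma(\alpha)+o(m))$.

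(ii) The lower bound is (iii) with $\psi=x^Ty$. For the upper bound, the minimizer in (13) satisfies $\zeta\le1$. Hence

$$\mathcal Z\le\zeta^{-q}(\omega+\zeta)^m\Big(\frac{1+\zeta}2\Big)^p=\exp\big(m\sigma(\alpha)+o(m)\big).\tag{15}$$

Now apply (i) and Markov's inequality. □

The number $\mathcal N$ counts exactly the possible infeasible limit points. By Step 1 in the proof of Lemma 2.4, almost surely each trap has $Q$ positive definite on $\mathcal C(z)$ and $\xi_j>0$ off its support. It is then a strict local minimizer of $x^Ty$ on $\mathcal F^0$. Minimizing $x^Ty+f/\rho$ over a small ball shows that it is a limit of local minimizers of (2), for every $f$.

We now return to the penalty method. Recall the Wendel-type formula (cf. Ref. 4): for $n'$ independent standard Gaussian columns in $\mathbb R^q$, independent of $b$,

$$\mathbb P(b\text{ lies in the cone of the columns})=2^{-n'}\sum_{i\ge q}\binom{n'}i.\tag{16}$$

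With $n'=m+p$, this is the probability that a given branch of (1) is nonempty.

**Corollary 2.1** In the setting of Theorem 2.1(ii), let $\alpha<\alpha_*$. With probability exponentially close to one, $(W,b)$ has the following two properties.

(i) The MPCC (1) is feasible.

(ii) For every $C^2$ function $f$ and every bounded set, there is $\bar\rho$ such that, for $\rho\ge\bar\rho$, each WSONC point of (2) in that set is feasible and B-stationary.

**Proof.** We may assume that there is no trap and that every $q$ columns of $[W,b]$ are independent.

(i) If $\tau\ge0$, then $\sigma((1+\beta)/2)\ge\log(2\sqrt\omega)\ge0$. So $\alpha<(1+\beta)/2$, and (16) applied to one branch gives feasibility.

If $\tau<0$, choose $a\in(0,1)$ with $\tau(1+a^2)+2a=0$. The vectors $W_j+aW_{j'}$, $j\le2m$, are then independent and lie in the cone of the columns of $W$. Since $\alpha<1+\beta/2$, (16) shows that $\mathcal F^0\ne\emptyset$ except with exponentially small probability. By the Frank–Wolfe theorem (Ref. 17), $x^Ty$ attains its minimum on $\mathcal F^0$. A minimizer is not a trap, so it is feasible.

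(ii) We use the finite termination argument of Ref. 8. Suppose that infeasible WSONC points $z^k$, with $\rho^k\uparrow\infty$, converge to $\bar z$. We may assume that they all violate the same pair $\{j,j'\}$. By Lemma 2.1, $\bar z$ is feasible, say with $\bar z_j=0$. The columns in the support $F$ of $\bar z$ span $\mathbb R^q$.

If $\bar z_{j'}>0$, choose $d\in\ker W$ supported on $F\cup\{j\}$, with $d_j=1$. Then $d\in\mathcal C(z^k)$ for large $k$, and $d^TQz^k\to\bar z_{j'}>0$. This contradicts $d^T(\nabla f(z^k)+\rho^kQz^k)=0$.

If $\bar z_{j'}=0$, choose $d\in\ker W$ supported on $F\cup\{j,j'\}$, with $d_j=1$ and $d_{j'}=-1$. Then $d\in\mathcal C(z^k)$ for large $k$, and $d^TQd=-2$. This contradicts the WSONC.

So the points in question are feasible for large $\rho$. They are B-stationary by Section 1.1. □

We compare this with Theorem 2.1 of Ref. 1. That result covers nonlinear constraints, but it assumes feasibility and the MPCC-LICQ at a limit point that is not known in advance. Corollary 2.1 replaces these assumptions, for Gaussian linear constraints, by a condition on the dimensions. Its conclusion holds for all objectives simultaneously.

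## 3 Limits of the Feasibility Guarantee

### 3.1 The Roles of the WSONC and of the Expectation

Without the second order condition, the expected count becomes exponentially large at a much lower density.

**Proposition 3.1** In the Gaussian model, let $p/m\to\beta$ and $q/m\to\alpha\in(0,1+\beta)$. The expected number of infeasible points of $\mathcal F^0$ satisfying (3a) is at least $\exp(m\sigma_1(\alpha)-o(m))$, where $\sigma_1$ is given by (13) with $2\omega$ in place of $\omega$.

**Proof.** Proceed as in the proof of Theorem 2.1(iii), with $2\omega$ in place of $\omega$ and with $\varepsilon_0=K^{-7}$. Put $g=W^T\mu$. For each pair in $U$, require now that both entries of $g$ be at least $1/K$ or that both be at most $-1/K$. Require also that the second case occur at least once. This replaces $\omega^{m-s}$ by at least a constant multiple of $(2\omega)^{m-s}$.

Let $J$ be the set of indices in pairs of the second kind. Define

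$$a=\varepsilon\Big/\sum_{j\in J}g_jg_{j'},\qquad z_j=-ag_{j'}\ \ (j\in J),\qquad z_S=z_S^0-W_S^+W_Jz_J,$$

with all other entries of $z$ zero. Then $Wz=b$, $a\le K^{-5}$ and $\|z_S-z_S^0\|\le K^{-2}$.

The vector $Qz+ag$ vanishes on $S\cup J$ and is positive elsewhere. So $z$ is an infeasible point of $\mathcal F^0$ satisfying (3a), and its support determines $S$. Summing over $S$ gives the claim. □

For $\tau=0$ and $p=0$, the rate $\sigma_1(\alpha)$ is positive for $0.23\le\alpha<1$. So, for $0.23\le\alpha<1/2$, the expected number of infeasible stationary points is exponentially large, and with overwhelming probability the WSONC rejects all of them.

Next we show that the probability of a trap can remain small after the expectation has become large. The idea of removing a rare event from a first moment is familiar from the perceptron problem (Ref. 18).

**Proposition 3.2** In the Gaussian model, let $\tau=0$ and $p=0$. There is $\alpha_1>1/2$ such that the probability that a trap exists tends to zero whenever $q/m\to\alpha\in(0,\alpha_1)$.

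**Proof.** By Theorem 2.1, it suffices to consider $1/2\le\alpha<0.51$. Let $\mathbf 1$ be the vector of ones. The event

$$\mathcal G=\{\|W\|\le3\sqrt m,\ \ \|W\mathbf 1\|^2\le2.1\,mq\}$$

has probability tending to one.

Let $0<\delta\le10^{-4}$, and fix $F$ with $0\le h<r\le\delta m$. For large $m$, we have $t\ge0.49m$ and $n-k\ge1.48m$. By (8), the probability that $z_F>0$ in (6), and that $W_j^T\mu\ge0$ on the $t$ pairs disjoint from $F$, is at most $2^{-s}4^{-t}$. Condition on $(W_F,b)$ and on this event.

Consider the sum of the columns outside $F$. Its component along $\mu$ is a sum of $2t$ half-normal and $s$ normal independent variables. Its mean is $2t\sqrt{2/\pi}\ge0.78m$. The component orthogonal to $\mu$ is centered Gaussian with covariance $(n-k)I_{q-1}$.

Among the columns in $F$, only those of violated pairs have a component along $\mu$. On $\mathcal G$, their total is at most $\|W\|\sqrt{2r}\le0.05m$ in absolute value. Orthogonally to $\mu$, the columns in $F$ add a fixed vector, which can only increase the norm stochastically.

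Standard tail bounds now give an absolute constant $c>0$ with the following property. Except with conditional probability $e^{-cm}$, the event $\mathcal G$ would imply

$$\|W\mathbf 1\|^2\ge(0.72m)^2+1.45\,mq>2.1\,mq,$$

which contradicts its definition. So the probability that $\mathcal G$ holds and $F$ supports a trap is at most $2^{-s}4^{-t}e^{-cm}$.

Sum over these $F$, and use (14) for $r>\delta m$. This gives

$$\mathbb P(\mathcal G,\ \mathcal N>0)\le\mathcal Z\Big[e^{-cm}\sum_{r\le\delta m}\binom mr+C\,mq\,\gamma^{\delta m}\Big].$$

For small fixed $\delta$, the bracket decays exponentially, at a rate independent of $\alpha$. The claim follows from (15), since $\sigma$ is continuous and $\sigma(1/2)=0$. □

### 3.2 Arbitrary Lower Level Matrices

We finish with a deterministic counterpart of Theorem 2.1. Consider the constraints

$$x\ge0,\qquad y=Mx+Nu+c\ge0,\qquad x^Ty=0,\tag{17}$$

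with free design variables $u\in\mathbb R^{n_0}$. Which design matrices $N$ exclude traps for almost every lower level matrix $M$? At a point where all pairs are violated, the infeasible-point MPCC-LICQ requires $n_0\ge m$.

Assume that $q=m-n_0\ge2$ and that every $n_0$ rows of $N$ are linearly independent. Let the rows of $P\in\mathbb R^{q\times m}$ be a basis of $\ker N^T$. A nonzero vector of this kernel has fewer than $q$ zero entries, so every $q$ columns of $P$ are independent. Eliminating $u$ gives the constraints of (1) with

$$p=0,\qquad W=[A,P],\qquad A=-PM,\qquad b=Pc.$$

The linear map $(M,c)\mapsto(A,b)$ is onto.

**Theorem 3.1** Under these assumptions on $N$, the following statements are equivalent.

(i) Every nonzero $\nu$ with $N^T\nu=0$ has at least $q$ negative entries.

(ii) For almost every $M$ and every $c$, there is no trap.

(iii) There is a function $\psi$ satisfying Condition A that has no infeasible local minimizer on $\mathcal F^0$, for almost every $(M,c)$ for which (17) is solvable.

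Such a matrix $N$ exists if and only if $n_0\ge(2m-1)/3$.

**Proof.** (i)⇒(ii). For almost every $M$, every $q$ columns of $W$ are independent. At a trap, $\nu=P^T\mu$ is nonzero, and (3a) gives $x+\nu\ge0$. So $\nu$ has at most $r+s$ negative entries. By Lemma 2.2, $r+s<q$, contrary to (i).

(ii)⇒(iii). Take $\psi=x^Ty$.

(iii)⇒(i). Suppose that $\nu=P^T\mu\ne0$ has fewer than $q$ negative entries. The columns of $P$ at its zero entries are independent, so a small change of $\mu$ makes these entries positive. If then $\nu>0$, move $\mu$ toward $-\mu$ along a path that crosses the distinct hyperplanes $P_i^\perp$ one at a time, and stop just after the first crossing.

We may thus assume that $\|\mu\|=1$, that $\nu$ has no zero entries, and that it has between $1$ and $q-1$ negative ones. Choose $S\subset\{1,\dots,m\}$ of size $q-1$ containing their indices, and choose $j\in S$ with $\nu_j<0$.

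Let the columns of $A_S$ be a basis of $\mu^\perp$. Put $A_i=A_j-P_j$ for $i\notin S$, and put $b=A_S\mathbf 1$. Then $A_i^T\mu=-\nu_j>0$ and $P_i^T\mu>0$ for $i\notin S$. So hypotheses (a) and (b) of Lemma 2.3 hold with one constant $K$ for all nearby data, with $\mu$ varying continuously.

All nearby systems are solvable. Indeed, for any $i\notin S$,

$$b=\sum_{l\in S\setminus\{j\}}A_l+A_i+P_j$$

is a positive combination of $q$ independent columns from distinct pairs.

For any $\psi$ satisfying Condition A, the inequalities $0<-\mu^Tb<\varepsilon_0$ define a nonempty open subset of these data. On this subset, Lemma 2.3 gives an infeasible local minimizer. So (iii) fails.

For the last claim, $\ker N^T$ contains a nonzero $\nu$ with $q-1$ zero entries. Applying (i) to $\nu$ and to $-\nu$ gives $m\ge3q-1$, that is, $3n_0\ge2m-1$.

Conversely, suppose that this inequality holds, so that $n_0\ge2q-1$. Take $N_{ij}=i^{\,j-1}$; every $n_0$ rows of this matrix are independent. A nonzero vector orthogonal to all polynomials of degree less than $n_0$ has at least $n_0$ sign changes. It therefore has at least $\lceil n_0/2\rceil\ge q$ negative entries. □

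Statement (i) is the Gale-dual form of $(q-1)$-neighborliness of the rows of $N$, and the example in the proof is the cyclic polytope (Refs. 19–20). For constraints of the form (17), the WSONC thus saves about one third of the $m$ design variables required by the infeasible-point MPCC-LICQ. No penalty function chosen independently of $(M,c)$ saves more.
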